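\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}

\begin{document}

\title{\bf A short proof of the minimax bounds for variable selection
with Hamming loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the nonasymptotic minimax bounds of Butucea,
Ndaoud, Stepanova and Tsybakov for selecting the support of an at most
$s$-sparse vector under Hamming loss. The lower bound over all selectors is
obtained by summing two linear inequalities over consecutive support sizes.
No truncation of a prior and no concentration inequality is needed. The proof
also gives more: the additive remainder in the original bound disappears, and
the minimax risk is at least $\max(1/2,\,1-\sqrt{2/s})$ times the separable
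benchmark. The same argument covers non-Gaussian observations, for which we
also find the best constant that is valid for all distributions.
\end{abstract}

\section{Introduction}

The expected number of misclassified variables is a standard measure of
accuracy in sparse variable selection. Its phase diagram was studied in a
Bayesian setting in \cite{GJWY,JJ}, and a nonasymptotic minimax theory was
developed by Butucea, Ndaoud, Stepanova and Tsybakov \cite{BNST}. This note
gives a simpler proof of their main result.

The observations are
\begin{equation}\label{model}
X_j=\theta_j+\sigma\xi_j,\qquad j=1,\dots,d,
\end{equation}
with $\sigma>0$ and independent standard normal $\xi_j$. Fix $a>0$ and an
integer $1\le s<d$. Writing $S(\theta)=\{j:\theta_j\ne0\}$, define
\begin{align*}
\Theta_d(s,a)&=\{\theta\in\mathbb R^d:\ |S(\theta)|\le s,\
 |\theta_j|\ge a\text{ for } j\in S(\theta)\},\\
\Theta_d^+(s,a)&=\{\theta\in\mathbb R^d:\ |S(\theta)|\le s,\
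 \theta_j\ge a\text{ for } j\in S(\theta)\}.
\end{align*}
The target is the indicator vector $\eta$ of $S(\theta)$. A \emph{selector}
is a statistic $\tilde\eta$ with values in $\{0,1\}^d$. It is
\emph{separable}, written $\tilde\eta\in\mathcal T$, if each $\tilde\eta_j$
is a function of $X_j$ alone. Its normalized maximal Hamming risk on a class
$\Theta$ is
\[
r(\tilde\eta,\Theta)=\sup_{\theta\in\Theta}\frac1s\,
\E_\theta|\tilde\eta-\eta|,\qquad
|\tilde\eta-\eta|=\sum_{j=1}^d I(\tilde\eta_j\ne\eta_j).
\]

The main result of \cite{BNST} consists of Theorems 2.1 and 2.2 of that
paper. For $s\le d/2$, it identifies the minimax risk of separable selectors
on $\Theta_d^+(s,a)$ as an explicit quantity $\Psi_+$, recalled in
\eqref{psiplus} below. It also shows that arbitrary selectors cannot do much
better: for all $s<d$ and $s'\in(0,s]$,
\begin{equation}\label{old}
\inf_{\tilde\eta} r(\tilde\eta,\Theta_d^+(s,a))\ge
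\frac{s'}{s}\Big(\Psi_+-4e^{-(s-s')^2/(2s)}\Big).
\end{equation}
The difficult part is \eqref{old}, which is proved in the supplement to
\cite{BNST}. That proof starts from a product Bernoulli prior with parameter
$s'/d$. Since this prior charges vectors outside the class, its Bayes risk is
compared, by means of posterior medians, with that of the prior conditioned on
the class. The error is controlled by a binomial tail inequality. A smoothing
argument then gives the monotonicity needed to pass from $s'$ back to $s$.

The same scheme is used in \cite{N}, and a bound of the form \eqref{old} for
regression is obtained in \cite{NT}. For supports of size exactly $s$,
Butucea, Mammen, Ndaoud and Tsybakov \cite{BMNT} find the minimax selector
and, under a monotone likelihood ratio assumption, compare its risk with the
separable one. Abraham, Castillo and Roquain \cite{ACR} find the limit of the
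minimax risk near the boundary of almost full recovery.

The proof given here works directly with the average probabilities $\alpha_k$
of a false selection and $\beta_k$ of a miss when the support has size $k$.
A selector with unnormalized maximal risk $R$ satisfies
\[
(d-k)\alpha_k+k\beta_k\le R,\qquad
(d/s-1)\alpha_{k-1}+\beta_k\ge\Psi_+.
\]
The first inequality says that an average is at most a maximum. The second is
the Neyman--Pearson bound for one coordinate. The obstacle to combining them
is the shift in the index of $\alpha$, and summing over $m$ consecutive values
of $k$ absorbs this shift at the cost of one extra term. Taking
$m=\lfloor\sqrt{2s}\rfloor$ gives $R\ge(s-\sqrt{2s})\Psi_+$, which implies
\eqref{old} for every $s'$.

Section~\ref{sec:main} states the results for the Gaussian model.
Section~\ref{sec:ext} treats other models and the best constant, and
Section~\ref{sec:asymp} draws asymptotic consequences. The Appendix contains
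the proofs; its first two together prove the main result. The adaptive
procedures of \cite{BNST} are not discussed.

Two ingredients of the argument are borrowed. Testing between parameters that
differ in one coordinate is the method of Assouad \cite{A}. Symmetrizing over
supports and comparing neighboring support sizes was used by Castro \cite{C}
for lower bounds in adaptive sensing. The step that we have not found in
earlier work is the summation over a window of sizes, which preserves the
leading constant. The upper bounds and the separable lower bound already have
short proofs in \cite{BNST}. We include them, with the same ideas, to keep
the note self-contained.

\section{Nonasymptotic minimax bounds}\label{sec:main}

Throughout, $\Phi$ is the standard normal distribution function, $\xi$ is a
standard normal variable, and
\[
\lambda=\frac ds-1,\qquad
c_s=\max\Big(\frac12,\ 1-\sqrt{\frac2s}\,\Big).
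\]
We begin with $\Theta_d^+(s,a)$. The selector proposed in \cite{BNST} is
\[
\hat\eta_j^+=I(X_j\ge t),\qquad t=\frac a2+\frac{\sigma^2}{a}\log\lambda,
\]
and the associated risk is
\begin{equation}\label{psiplus}
\Psi_+=\Psi_+(d,s,a)=\lambda\,\Phi\Big(-\frac t\sigma\Big)
+\Phi\Big(\frac{t-a}{\sigma}\Big).
\end{equation}

\begin{theorem}\label{th:upper}
If $a>0$ and $s\le d/2$, then $r(\hat\eta^+,\Theta_d^+(s,a))\le\Psi_+$.
\end{theorem}

The corresponding lower bounds need no restriction on $s$.

\begin{theorem}\label{th:lower}
If $a>0$ and $s<d$, then
\[
\inf_{\tilde\eta\in\mathcal T}r(\tilde\eta,\Theta_d^+(s,a))\ge\Psi_+.
\]
For the infimum over all selectors and every real $s'\in(0,s]$,
\begin{equation}\label{new}
\inf_{\tilde\eta}r(\tilde\eta,\Theta_d^+(s,a))\ \ge\ c_s\Psi_+\ \ge\
\frac{s'}{s}\Big(\Psi_+-4e^{-(s-s')^2/(2s)}\Big).
\end{equation}
\end{theorem}

These are Theorems 2.1 and 2.2 of \cite{BNST}, with the middle term of
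\eqref{new} added. That term matters when the signal is strong or $s$ is
small. If $\Psi_+\le4e^{-s/2}$, which always holds for $s\le2$, the right-hand
side of \eqref{new} is negative for every $s'$. The middle term shows that
$\hat\eta^+$ is minimax among all selectors up to the factor $1/c_s\le2$, for
every $a>0$ and $s\le d/2$.

For the two-sided class, put $L(x)=e^{-a^2/(2\sigma^2)}\cosh(ax/\sigma^2)$.
Following \cite{BNST}, consider the selectors
$\hat\eta_j=I(|X_j|\ge t)$ and $\bar\eta_j=I(L(X_j)\ge\lambda)$, and set
\begin{align*}
\Psi_0&=\lambda\,\Phi(-t/\sigma)+\Phi(-(a-t)_+/\sigma),\\
\bar\Psi&=\lambda\,\Pb(L(\sigma\xi)\ge\lambda)+\Pb(L(a+\sigma\xi)<\lambda),
\end{align*}
where $x_+=\max(x,0)$. Clearly $\Psi_0\le\Psi_+$. The following statement
contains Theorems 2.3--2.5 of \cite{BNST}.

\begin{theorem}\label{th:two}
Let $a>0$ and $s<d$. Then
$r(\bar\eta,\Theta_d(s,a))\le\frac{d}{d-s}\bar\Psi$, and
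$r(\hat\eta,\Theta_d(s,a))\le2\Psi_0$ if $s\le d/2$. Moreover,
Theorem~\ref{th:lower} holds with $\Theta_d(s,a)$ and $\bar\Psi$ in place of
$\Theta_d^+(s,a)$ and $\Psi_+$.
\end{theorem}

\begin{remark}
The bounds of \cite[Theorem 2.6]{BNST} on the probability of wrong recovery
also follow. The upper bounds come from
$\Pb_\theta(\tilde\eta\ne\eta)\le\E_\theta|\tilde\eta-\eta|$. For the lower
bounds, a separable selector makes independent errors, so
\[
\Pb_\theta(\tilde\eta\ne\eta)
=1-\prod_{j=1}^d\big(1-\Pb_\theta(\tilde\eta_j\ne\eta_j)\big)
\ge1-e^{-\E_\theta|\tilde\eta-\eta|}.
\]
The supremum over $\Theta_d^+(s,a)$ is thus at least
$1-e^{-s\Psi_+}\ge s\Psi_+/(1+s\Psi_+)$. The same holds on $\Theta_d(s,a)$
with $\bar\Psi$.
\end{remark}

\section{Extensions and the best constant}\label{sec:ext}

\subsection{Non-Gaussian observations}\label{sec:pivotal}

Let $P_0,P_1$ be probability measures with densities $f_0,f_1$ with respect to
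a measure $\mu$. For $S\subseteq\{1,\dots,d\}$, let $\Pb_S$ be the law of
independent $X_1,\dots,X_d$ with $X_j\sim P_1$ for $j\in S$ and $X_j\sim P_0$
otherwise. With $\eta$ the indicator vector of $S$, put
\[
r(\tilde\eta)=\max_{|S|\le s}\frac1s\,\E_S|\tilde\eta-\eta|
\]
and
\begin{equation}\label{psi}
\Psi=\int\min(\lambda f_0,f_1)\,d\mu
=\lambda P_0(f_1\ge\lambda f_0)+P_1(f_1<\lambda f_0).
\end{equation}
The integral form shows that $0\le\Psi\le1$. The next theorem contains
\cite[Theorem 3.2]{BNST}, and the lower bounds of Section~\ref{sec:main} will
be deduced from it.

\begin{theorem}\label{th:general}
Let $s<d$. The selector $\eta_j^*=I(f_1(X_j)\ge\lambda f_0(X_j))$ satisfies
$r(\eta^*)\le\frac d{d-s}\Psi$. Every separable selector satisfies
$r(\tilde\eta)\ge\Psi$. Every selector satisfies, for all $s'\in(0,s]$,
\begin{equation}\label{general}
r(\tilde\eta)\ \ge\ c_s\Psi\ \ge\
\frac{s'}{s}\Big(\Psi-4e^{-(s-s')^2/(2s)}\Big).
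\end{equation}
\end{theorem}

\subsection{Dependent observations and regression}

The lower bounds remain valid in any model that contains the one above. This
covers the correlated Gaussian model and the monotone likelihood ratio
families in \cite[Theorems 3.1 and 3.3]{BNST}. Our upper bounds use only the
marginal laws of the $X_j$, so they also hold under dependence.

The proof of \eqref{general} uses the model only through the two-point
inequality \eqref{twopoint} and the bound $\Psi\le1$. Consider, for example,
the regression $Y=Z\theta+\sigma\varepsilon$, where the $n\times d$ matrix $Z$
and the vector $\varepsilon$ have jointly independent standard normal entries.
Let $\Pb_S$ be the law of $(Z,Y)$ when $\theta=a\eta$. Given $Z$, adding $j$
to $S$ shifts the mean of $Y$ by $aZ_j$, where $Z_j$ is the $j$th column of
$Z$. Conditioning on $Z$ therefore gives \eqref{twopoint} with the lower bound
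$\Psi=\E\,\Psi_+(d,s,a\|Z_1\|_2)$. Hence \eqref{general} holds with this
$\Psi$, which recovers \cite[Theorem 2.1]{NT} and removes its remainder.

\subsection{The best constant}

This subsection is not needed for the main result. It shows that the two
inequalities displayed in the Introduction lose nothing as long as $P_0$ and
$P_1$ are arbitrary. Let $B$ be binomial with parameters $d$ and $s/d$, and
set $\kappa=\E(B\mid B\le s)$.

\begin{theorem}\label{th:best}
In the model of Section~\ref{sec:pivotal}, for every $1\le s<d$,
\[
\inf_{(P_0,P_1):\,\Psi>0}\ \inf_{\tilde\eta}\ \frac{r(\tilde\eta)}{\Psi}
=\frac\kappa s.
\]
\end{theorem}

For $s=1$ we have $\kappa=d/(2d-1)$, so $1/2$ is the best constant valid for
all $d$ and $s$. If $v=s(1-s/d)\to\infty$, the central limit theorem and
uniform integrability give
\[
s-\kappa=\frac{\E(s-B)_+}{\Pb(B\le s)}\sim\sqrt{2v/\pi}.
\]
Thus, for $s\le d/2$, the order $s^{-1/2}$ of $1-c_s$ in
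Theorem~\ref{th:general} cannot be improved. We make no such claim for the
Gaussian model.

\section{Asymptotic consequences}\label{sec:asymp}

Let $d\to\infty$, with $s$ and $a$ depending on $d$. In the terminology of
\cite{BNST}, \emph{almost full recovery} is possible on $\Theta$ if
$\inf_{\tilde\eta}r(\tilde\eta,\Theta)\to0$, and \emph{exact recovery} is
possible if $s\inf_{\tilde\eta}r(\tilde\eta,\Theta)\to0$.

\begin{corollary}
Assume that $s\le d/2$.
\begin{itemize}
\item[(i)] On each of $\Theta_d^+(s,a)$ and $\Theta_d(s,a)$, almost full
recovery is possible if and only if $\Psi_+\to0$, and exact recovery is
possible if and only if $s\Psi_+\to0$.
\item[(ii)] If $s\to\infty$, then
$\inf_{\tilde\eta}r(\tilde\eta,\Theta_d^+(s,a))\sim\Psi_+$. If also
$s/d\to0$, then $\inf_{\tilde\eta}r(\tilde\eta,\Theta_d(s,a))\sim\bar\Psi$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorems \ref{th:lower} and \ref{th:two} and the inclusion
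$\Theta_d^+(s,a)\subseteq\Theta_d(s,a)$, both minimax risks lie in
$[\Psi_+/2,\,2\Psi_+]$. This proves (i). Part (ii) follows from Theorems
\ref{th:upper}--\ref{th:two}, since $c_s\to1$.
\end{proof}

Part (i) gives the criteria of \cite[Theorem 4.1]{BNST} and shows that the
condition $s\to\infty$, stated there for almost full recovery, is not needed.
Part (ii) holds however fast the risk tends to zero.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Fix a selector $\tilde\eta$ and let $R=s\,r(\tilde\eta)$. For $0\le k\le s$,
let
\begin{align*}
\alpha_k&=\text{the average of }\Pb_S(\tilde\eta_j=1)
 \text{ over all }(S,j)\text{ with }|S|=k,\ j\notin S,\\
\beta_k&=\text{the average of }\Pb_S(\tilde\eta_j=0)
 \text{ over all }(S,j)\text{ with }|S|=k,\ j\in S,
\end{align*}
with $\beta_0=0$. Averaging $\E_S|\tilde\eta-\eta|\le R$ over the sets of size
$k$ gives
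\begin{equation}\label{one}
(d-k)\alpha_k+k\beta_k\le R,\qquad 0\le k\le s.
\end{equation}
If $j\notin S$, then under both $\Pb_S$ and $\Pb_{S\cup\{j\}}$ the vector
$(X_i)_{i\ne j}$ is independent of $X_j$, and its law is the same. Integrating
it out of $\tilde\eta_j$ leaves a function $T(X_j)\in[0,1]$, so that
\begin{equation}\label{twopoint}
\lambda\Pb_S(\tilde\eta_j=1)+\Pb_{S\cup\{j\}}(\tilde\eta_j=0)
=\int\big(\lambda f_0T+f_1(1-T)\big)\,d\mu\ge\Psi.
\end{equation}
The map $(S,j)\mapsto(S\cup\{j\},j)$ is a bijection from the pairs defining
$\alpha_{k-1}$ to those defining $\beta_k$. Averaging \eqref{twopoint}
therefore gives
\begin{equation}\label{two}
\lambda\alpha_{k-1}+\beta_k\ge\Psi,\qquad 1\le k\le s.
\end{equation}

\emph{Separable selectors.} Here
$\alpha_k=d^{-1}\sum_jP_0(\tilde\eta_j=1)$ does not depend on $k$. As
$d-s=s\lambda$, inequalities \eqref{one} and \eqref{two} with $k=s$ give
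$R\ge s\Psi$.

\emph{Arbitrary selectors.} Let $m\in\{1,\dots,s\}$. Multiply \eqref{two} by
$k$, use $k\lambda=kd/s-k\le d-k+1$, sum over $k$, and apply \eqref{one}:
\begin{align*}
\Psi\sum_{k=s-m+1}^{s}k
&\le\sum_{k=s-m+1}^{s}\big((d-k+1)\alpha_{k-1}+k\beta_k\big)\\
&\le\sum_{k=s-m}^{s}\big((d-k)\alpha_k+k\beta_k\big)\ \le\ (m+1)R.
\end{align*}
The choice $m=1$ gives $R\ge s\Psi/2$. The choice
$m=\lfloor\sqrt{2s}\rfloor$, which lies in $\{1,\dots,s\}$, gives
\[
R\ge\frac{m}{m+1}\Big(s-\frac{m-1}{2}\Big)\Psi
\ge\Big(s-\frac{s}{m+1}-\frac m2\Big)\Psi\ge(s-\sqrt{2s})\,\Psi.
\]
This proves the first inequality in \eqref{general}. For the second, if
$s-s'\ge\sqrt{2s}$, then $s'/s\le c_s$. Otherwise
$4e^{-(s-s')^2/(2s)}>4/e>1\ge\Psi$, and the right-hand side is negative.

\emph{Upper bound.} Suppose that a selector errs with probability at most
$p_0$ at each coordinate outside the support, and at most $p_1$ at each
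coordinate in it. If the support has size $k\le s$, the normalized risk is at
most
\begin{equation}\label{upper}
\frac{(d-k)p_0+kp_1}{s}\le
\begin{cases}
\frac{d}{d-s}(\lambda p_0+p_1)&\text{always},\\[2pt]
\lambda p_0+p_1&\text{if }p_0\le p_1.
\end{cases}
\end{equation}
For $\eta^*$, take $p_0=P_0(f_1\ge\lambda f_0)$ and
$p_1=P_1(f_1<\lambda f_0)$, and use \eqref{psi}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:upper} and \ref{th:lower}]
Take $P_0=\mathcal N(0,\sigma^2)$ and $P_1=\mathcal N(a,\sigma^2)$. Then
$f_1(x)\ge\lambda f_0(x)$ if and only if $x\ge t$, so $\Psi=\Psi_+$. For
$|S|\le s$, the measure $\Pb_S$ is the law \eqref{model} with
$\theta=a\eta\in\Theta_d^+(s,a)$. Hence Theorem~\ref{th:lower} follows from
Theorem~\ref{th:general}.

On $\Theta_d^+(s,a)$, the error probabilities of $\hat\eta^+$ are at most
$p_0=\Phi(-t/\sigma)$ and $p_1=\Phi((t-a)/\sigma)$. If $s\le d/2$, then
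$t\ge a/2$, so $p_0\le p_1$. Now \eqref{upper} gives Theorem~\ref{th:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Take $P_0=\mathcal N(0,\sigma^2)$ and
$P_1=\frac12\mathcal N(a,\sigma^2)+\frac12\mathcal N(-a,\sigma^2)$. Then
$f_1/f_0=L$, $\Psi=\bar\Psi$ and $\eta^*=\bar\eta$. The measure $\Pb_S$ is the
average of $\Pb_\theta$ over the vectors $\theta$ with support $S$ and nonzero
entries $\pm a$. Thus $r(\tilde\eta,\Theta_d(s,a))\ge r(\tilde\eta)$, and
Theorem~\ref{th:general} gives the lower bounds.

The set $\{L<\lambda\}$ equals $\{|x|<b\}$ for some $b\ge0$. The function
$u\mapsto\Pb(|u+\sigma\xi|<b)$ is even, and its derivative
$f_0(b+u)-f_0(b-u)$ is nonpositive for $u\ge0$. The probability that
$\bar\eta$ misses a coordinate with $|\theta_j|\ge a$ is therefore largest at
$\theta_j=a$. The first line of \eqref{upper} now gives the bound for
$\bar\eta$.

Finally, let $s\le d/2$, so that $t\ge(a-t)_+$. A miss by $\hat\eta_j$
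requires $\sigma|\xi_j|>a-t$. The second line of \eqref{upper} thus applies
with $p_0=2\Phi(-t/\sigma)$ and $p_1=2\Phi(-(a-t)_+/\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:best}]
The weights $w_k=\Pb(B=k)$ satisfy
\begin{equation}\label{weights}
(d-k)w_k=\lambda(k+1)w_{k+1}.
\end{equation}
Multiply \eqref{one} by $w_k$, sum over $k$, and drop the term with
$\alpha_s$. By \eqref{weights} and \eqref{two},
\[
R\sum_{k=0}^sw_k\ge\sum_{k=1}^skw_k(\lambda\alpha_{k-1}+\beta_k)
\ge\Psi\sum_{k=1}^skw_k,
\]
that is, $R\ge\kappa\Psi$.

For the converse, put $u_{-1}=0$ and
\[
u_k=\frac{1}{(k+1)w_{k+1}}\sum_{i=0}^k(\kappa-i)w_i,\qquad 0\le k\le s.
\]
Then $u_s=0$, and $u_k\ge0$ because $\E(B\mid B\le k)\le\kappa$. By
\eqref{weights},
\begin{equation}\label{equalizer}
\frac{d-k}{\lambda}\,u_k+k(1-u_{k-1})=\kappa,\qquad 0\le k\le s.
\end{equation}
Since $(d-k)/\lambda\ge s\ge\kappa$, induction on $k$ shows that $u_k\le1$.

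Let $U$ be the uniform law on $(0,1)$ and $\delta_x$ the point mass at $x$.
For $0<\epsilon<\min(1,\lambda)$, take
\[
P_0=(1-\epsilon/\lambda)\,\delta_0+(\epsilon/\lambda)\,U,\qquad
P_1=(1-\epsilon)\,\delta_1+\epsilon\,U,
\]
so that $\Psi=\epsilon$. Let $N$ be the number of observations equal to $1$.
Define $\tilde\eta_j=X_j$ if $X_j\in\{0,1\}$, and
$\tilde\eta_j=I(X_j\le u_{\min(N,s)})$ otherwise. Errors occur only at
coordinates with $X_j\in(0,1)$. For fixed $d$ and $s$, the probability of two
or more such coordinates is $O(\epsilon^2)$. If $j$ is the only one and
$|S|=k\le s$, then $N=k$ when $j\notin S$, and $N=k-1$ when $j\in S$. Hence,
by \eqref{equalizer},
\[
\E_S|\tilde\eta-\eta|\le(d-k)\frac\epsilon\lambda\,u_k
+k\epsilon(1-u_{k-1})+O(\epsilon^2)=\kappa\epsilon+O(\epsilon^2).
\]
Divide by $s\Psi=s\epsilon$ and let $\epsilon\to0$.
\end{proof}

\end{document}
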